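# INFLUENCE-GUIDED QUERY SELECTION: A PROOF BY THE MEAN VALUE THEOREM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Influence scores let an active learner compare queries without refitting its predictor for each one. A recent analysis of molecular query synthesis bounds the validation improvement that such a choice can forgo. Its proof inverts an averaged Hessian, establishes two estimates for the refitted parameters, and converts them into an estimate for validation loss. We replace these steps by the one-variable mean value theorem, applied to the validation loss minus a linear function of the training gradient. For an explicit choice of this function, both remainder terms are nonpositive and can be discarded. The terms left over give the original bound, with the same assumptions and constants.

## 1 INTRODUCTION

Labels for molecular prediction are expensive, so a learner benefits from knowing which query would improve its predictor most. Influence-guided Molecular Query Synthesis (iMQS) estimates this improvement from derivatives at the current model (Anonymous, 2027). Its main theorem bounds the loss from trusting the estimate when the final prediction layer is refitted. The theorem allows incomplete fitting, an inexact linear solve, and an observed label other than the one used for scoring.

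The original proof first controls the difference between two refitted parameter vectors. Yet the conclusion concerns only one number, the difference between their validation losses. We work with that number directly. Subtracting a suitable linear function of the training gradient from the validation loss lets positive training curvature absorb every term that would require a parameter estimate.

The resulting proof consists of one scalar identity and Cauchy–Schwarz estimates. It needs no averaged Hessian, no inverse-matrix comparison, and no estimate of the distance between the two refits. It establishes Theorem 4.1 of Anonymous (2027) and all parts of the more detailed Theorem B.2. Section 4 states the main theorem, and Section A contains the assumptions and the complete proof.

## 2 RELATED WORK

**Influence and finite refits.** Koh & Liang (2017) use influence functions to predict how training records affect a model's loss. Giordano et al. (2019) and Fisher et al. (2023) control finite perturbations through integrated Hessians, the latter in norms defined by the Hessian. Wilson et al. (2020) compare optimizers by pairing their displacement with a gradient difference and using growth conditions such as strong convexity. Rubinstein & Hopkins (2026) localize the curvature assumptions to a Newton step. Closest to this note, Anonymous (2027) adapt the method of Fisher et al. to two inexact refits. The theorems below are theirs; our contribution is the proof.

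**Lagrangian bounds for scalar outputs.** Numerical analysis often estimates an output of an equation by adding a multiplier times the equation's residual. This idea underlies the output bounds for coercive problems of Paraschivoiu et al. (1997) and the dual-weighted residual method of Becker & Rannacher (2001). We borrow it, with validation loss as the output and the training gradient as the residual. Our multiplier is written down explicitly, without solving an adjoint equation. The proof invokes no theorem from these works.

## 3 SELECTING QUERIES BY INFLUENCE

### 3.1 Preliminaries

We keep the notation of Anonymous (2027). Only the prediction head $\theta$ varies, and $\theta_0$ is its current value. Let $\ell(\theta;z,y)$ be the loss on a feature $z$ with label $y$, let $L_n$ be the mean loss on $n\ge1$ training records, and let $V$ be the validation loss. The candidates $q=(z_q,y_q)$ form a nonempty finite set $\mathcal C$. For $a=1/(n+1)$ and $\lambda>0$, the objectives before and after adding $q$ are

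$$
F_0=L_n+\tfrac{\lambda}{2}\|\theta\|^2,\qquad F_q=F_0+\psi_q,\qquad \psi_q=a[\ell(\theta;z_q,y_q)-L_n(\theta)].\tag{1}
$$

A refit of $F_q$ produces a head $\theta_q$. Its validation gain and fitting residual are

$$
\Delta_q=V(\theta_0)-V(\theta_q),\qquad \rho_q=\nabla F_q(\theta_q).
$$

Neither $\theta_0$ nor $\theta_q$ has to be stationary.

### 3.2 The acquisition score

Put $H=\nabla^2F_0(\theta_0)$ and $v=\nabla V(\theta_0)$, and let $s$ be any approximate solution of $Hs=v$. Candidates are scored using a fixed requested label $y^*$. The score and its correction for the observed label are

$$
S(z)=s^\top\nabla\ell(\theta_0;z,y^*),\qquad b_q=s^\top\nabla\ell(\theta_0;z_q,y_q)-S(z_q).
$$

With $d_{qr}=\nabla(\psi_q-\psi_r)(\theta_0)$, these definitions give

$$
s^\top d_{qr}=a[S(z_q)-S(z_r)+b_q-b_r].\tag{2}
$$

## 4 THEORETICAL ANALYSIS

Assumption A.1 places the refits in a convex region with positive training curvature and bounded Hessians. It is the assumption of the original theorem.

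**Theorem 4.1** (Anonymous, 2027, Theorem 4.1). *Suppose Assumption A.1 holds, and define $\mathcal B_{qr}$ by equation 6. Then every $\widehat q\in\mathcal C$ satisfies*

$$
\max_{q\in\mathcal C}\Delta_q-\Delta_{\widehat q}\le\max_{q\in\mathcal C}\left\{\frac{S(z_q)-S(z_{\widehat q})}{n+1}+\mathcal B_{q\widehat q}\right\}.\tag{3}
$$

*When $\widehat q$ has the highest score in $\mathcal C$, this bound does not exceed $\max_{q\in\mathcal C}\mathcal B_{q\widehat q}$.*

**Interpretation.** Two refits differ by $x=\theta_r-\theta_q$, whereas influence predicts $h=H^{-1}d_{qr}$. Along the segment between them, the slope of $V$ exceeds its predicted value by

$$
\nabla V^\top x-v^\top h=(\nabla V-v)^\top x+v^\top(x-h).
$$

Each summand pairs a vector of known size with an unknown displacement. We assign each a multiplier pointing along that displacement, long enough for the training curvature to outweigh it. The unknown displacements then drop out by sign. Only differences of training gradients remain, and the assumptions bound those directly.

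## 5 CONCLUSION

The iMQS selection bound follows from the mean value theorem for one auxiliary function. The two multipliers in this function produce the two parts of the finite-refit error: one from the change in the validation gradient, and one from its value at the current head. Parameter comparison is unnecessary. As in the original result, the earlier layers of the predictor are held fixed.

## A PROOFS AND SUPPORTING ANALYSIS

We state the pairwise bound with its original constants, prove it, and deduce Theorem 4.1.

### A.1 Finite query-ranking bound

For positive definite $H$, displacements, gradients, and symmetric matrices are measured by

$$
\|u\|_H=(u^\top Hu)^{1/2},\qquad \|g\|_*=\max_{\|u\|_H=1}u^\top g,\qquad \|M\|_{\rm rel}=\max_{\|u\|_H=1}\|Mu\|_*.
$$

Equivalently, $\|g\|_*=(g^\top H^{-1}g)^{1/2}$ and $\|M\|_{\rm rel}=\|H^{-1/2}MH^{-1/2}\|_2$.

**Assumption A.1.** *We have $H\succ0$. A convex set $\Omega$ contains $\theta_0$ and all the $\theta_q$, and $F_0$, $V$, and all the $F_q$ are $C^2$ near $\Omega$. For finite constants $\gamma>0$ and $D,L_H,\beta_q,k_{qr}\ge0$ with $k_{qq}=0$, all $q,r\in\mathcal C$ satisfy $\|\theta_q-\theta_0\|_H\le D$ and, throughout $\Omega$,*

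$$
\begin{aligned}
&\nabla^2F_q\succeq\gamma H, &&\|\nabla^2F_q-H\|_{\rm rel}\le\beta_q,\\
&\|\nabla^2V\|_{\rm rel}\le L_H, &&\|\nabla^2(\psi_q-\psi_r)\|_{\rm rel}\le k_{qr}.
\end{aligned}\tag{4}
$$

Write $C_V=\|v\|_*$, $\beta_{qr}=\min\{\beta_q,\beta_r\}$, and

$$
p_{qr}=\|d_{qr}\|_*,\qquad \zeta_{qr}=\|\rho_q-\rho_r\|_*,\qquad \sigma_{qr}=|(Hs-v)^\top H^{-1}d_{qr}|.
$$

The error terms are

$$
\mathcal E_{qr}=\frac{(C_V\beta_{qr}+L_HD)p_{qr}+(C_V+L_HD)(k_{qr}D+\zeta_{qr})}{\gamma}+\sigma_{qr},\tag{5}
$$

$$
\mathcal B_{qr}=\mathcal E_{qr}+a|b_q-b_r|.\tag{6}
$$

Both are nonnegative and vanish for $q=r$.

**Theorem A.2** (Anonymous, 2027, Theorem B.2). *If Assumption A.1 holds, then for all $q,r,\widehat q\in\mathcal C$,*

$$
\big|\Delta_q-\Delta_r-a[S(z_q)-S(z_r)]\big|\le\mathcal B_{qr},\tag{7}
$$

$$
\max_{q\in\mathcal C}\Delta_q-\Delta_{\widehat q}\le\max_{q\in\mathcal C}\big\{a[S(z_q)-S(z_{\widehat q})+b_q-b_{\widehat q}]+\mathcal E_{q\widehat q}\big\}.\tag{8}
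$$

*Both bounds are invariant under an invertible affine change of coordinates applied to the objectives, the heads, and $s$.*

### A.2 Proof of Theorems A.2 and 4.1

Recall that a bounded Hessian gives a Lipschitz gradient. If $\|\nabla^2f\|_{\rm rel}\le K$ on $\Omega$, the mean value theorem for $u^\top\nabla f$, maximized over $\|u\|_H=1$, shows that

$$
\|\nabla f(\theta)-\nabla f(\theta_0)\|_*\le K\|\theta-\theta_0\|_H\qquad(\theta\in\Omega).\tag{9}
$$

*Proof.* Fix $q,r$ and drop the subscript $qr$. Let $F$ be whichever of $F_q,F_r$ has the smaller constant among $\beta_q,\beta_r$, and set

$$
x=\theta_r-\theta_q,\qquad h=H^{-1}d,\qquad G=\nabla F(\theta_r)-\nabla F(\theta_q),\qquad \varepsilon=kD+\zeta.
$$

Then $\|h\|_H=p$. Also $G=\rho_r-\rho_q+\nabla(\psi_q-\psi_r)(\theta)$, where $\theta=\theta_r$ if $F=F_q$ and $\theta=\theta_q$ if $F=F_r$. By equation 9, $\|G-d\|_*\le\varepsilon$.

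Choose $w_1$ in the direction of $x$ and $w_2$ in the direction of $x-h$, with

$$
\|w_1\|_H=L_HD/\gamma,\qquad \|w_2\|_H=C_V/\gamma.
$$

If $x$ or $x-h$ is zero, any direction serves. Apply the mean value theorem to the scalar function

$$
V-(w_1+w_2)^\top\nabla F
$$

on the segment from $\theta_q$ to $\theta_r$. For some $\xi$ on this segment and $B=\nabla^2F(\xi)$,

$$
\Delta_q-\Delta_r=(w_1+w_2)^\top(G-Bx)+\nabla V(\xi)^\top x.
$$

Subtract $v^\top h$ and regroup:

$$
\begin{aligned}
\Delta_q-\Delta_r-v^\top h={}&w_1^\top G+w_2^\top(G-Bh)\\
&+\big[(\nabla V(\xi)-v)^\top x-w_1^\top Bx\big]\\
&+\big[v^\top(x-h)-w_2^\top B(x-h)\big].
\end{aligned}\tag{10}
$$

Both brackets are nonpositive. Indeed, $\xi\in\Omega$ and $\|\xi-\theta_0\|_H\le D$ by convexity, so equation 9 and $B\succeq\gamma H$ give

$$
(\nabla V(\xi)-v)^\top x\le L_HD\|x\|_H\le w_1^\top Bx,\qquad
v^\top(x-h)\le C_V\|x-h\|_H\le w_2^\top B(x-h).
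$$

Since $G=d+(G-d)$ and $G-Bh=(H-B)h+(G-d)$, discarding the brackets leaves

$$
\Delta_q-\Delta_r-v^\top h\le\frac{L_HD}{\gamma}(p+\varepsilon)+\frac{C_V}{\gamma}(\beta p+\varepsilon)=\mathcal E-\sigma.
$$

By definition, $\sigma=|s^\top d-v^\top h|$. Equation 2 therefore yields

$$
\Delta_q-\Delta_r\le a[S(z_q)-S(z_r)+b_q-b_r]+\mathcal E_{qr}.\tag{11}
$$

Taking $r=\widehat q$ and maximizing over $q$ proves equation 8, and hence equation 3. If $\widehat q$ has the highest score, no score difference in equation 3 is positive. This completes Theorem 4.1. For equation 7, use equation 11 also with $q$ and $r$ exchanged. The same $\mathcal E_{qr}$ applies, because $k_{qr}$ also bounds $\nabla^2(\psi_r-\psi_q)$.

For invariance, substitute $\theta=P\theta'+c$ with $P$ invertible. Displacements, $s$, and $h$ are multiplied by $P^{-1}$, gradients are multiplied by $P^\top$, and each Hessian $M$ becomes $P^\top MP$. The pairings $u^\top g$ and $u^\top Mu'$ are thus preserved. Every norm, assumption, score, and error term above is defined through these pairings, and the gains are unchanged. $\square$

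**Relation to prior work.** We share with Anonymous (2027, Section B.2) the Lipschitz estimates, the expression for $G$, the corrections for the label and the linear solve, and the closing maximization and change of coordinates. Equation 10 and the signs of its brackets replace the central part of their proof:

- constructing the mean Hessian, rescaling it, and bounding its inverse;
- bounding the distance between the refits (their equation 27);
- deriving the inverse identity and the parameter prediction error (their equations 28 and 29);
- integrating the validation gradient to convert those parameter estimates into a loss estimate.
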